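\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\sign}{sign}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\RFT}{\mathcal{R}_{\mathrm{FT}}}
\newcommand{\T}{\mathcal{T}_{\varepsilon}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\en}{\varepsilon_{\mathrm{noise}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{One Scalar Inequality Bounds Gradient and Sign Descent\\ under Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sign-based optimizers often train Transformers faster than stochastic gradient descent (SGD).
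Tomihari and Sato related this gap to two weighted averages of block-wise Hessian norms, which bound the iteration complexity of gradient descent and of sign descent.
Their proof develops a multivariate Taylor lemma and then analyzes each method separately.
We show that, after the update direction is rescaled, the two methods have the same step length, stopping rule, and curvature bound.
Their main theorem then follows, with its original hypotheses and constants, by integrating one scalar inequality.
The same reduction gives their stochastic bound for SignSGD unchanged and their stochastic bound for SGD with two corrections.
Counterexamples show that the SGD bound is false if either correction is omitted.
\end{abstract}

\section{Introduction}
Transformers are usually trained with Adam~\citep{kingma2015} rather than SGD.
The advantage of Adam persists without mini-batch noise, and in that regime sign descent recovers much of it~\citep{kunstner2023}.
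\citet{zhang2024} linked the advantage to differences between the Hessian spectra of parameter blocks.

\citet{tomihari2026} turned this picture into complexity bounds.
Their main theorem (Theorem~4.6) controls gradient descent by a gradient-weighted Hessian norm $\Lambda_G$, and sign descent by a parameter-weighted Hessian norm $\Lambda_P$.
The two halves of the theorem involve different norms, learning rates, and powers of the dimension $P$, and they are proved one at a time.
We know of no other proof of the full theorem.

Here we observe that the two halves are one statement in different units.
Write a step as $-r\bu$, where $\bu$ is $\nabla L/\|\nabla L\|_2$ or $\sign(\nabla L)/\sqrt P$, and let $s=\nabla L^\top\bu$ be the slope of the loss along $\bu$.
Both learning rates then become the same function of $s$, and both stopping rules become $s\le\sqrt P\varepsilon$.
The weights in $\Lambda_G$ and $\Lambda_P$ bound the squared block norms of $\bu$.
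What is left is a problem in one real variable.

Table~\ref{tab:comparison} sets the two proofs side by side. This study makes two contributions.
\begin{itemize}
\item We prove both halves of the deterministic theorem at full strength by one argument, which has four displayed lines and uses only elementary calculus (Theorem~\ref{thm:det}).
\item We obtain the stochastic bounds by substitution into the same argument (Theorem~\ref{thm:stoch}). For SGD our statement differs from the published one in two places, and we show that the published one fails in both (Proposition~\ref{prop:counter}).
\end{itemize}

\begin{table}[ht]
\centering
\caption{Two proofs of the deterministic theorem. Line counts include the Taylor estimate.}
\label{tab:comparison}
\begin{tabular}{lcccc}
\toprule
Proof & Auxiliary lemmas & Descent estimates & Counting arguments & Displayed lines\\
\midrule
\citet{tomihari2026} & 1 & 2 & 2 & about 50\\
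This study & 0 & 1 & 1 & 4\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}
\paragraph{Sign-based optimization.}
\citet{bernstein2018} analyzed SignSGD by charging each coordinate for the probability that its sign is wrong, an estimate that we reuse.
\citet{balles2020} treated gradient and sign descent together as steepest descent under $\ell_2$- and $\ell_\infty$-smoothness.
On a convex region, that approach also gives the sign-based half of Theorem~\ref{thm:det}.
It does not give the gradient-based half, because $\Lambda_G$ can be far smaller than the $\ell_2$-smoothness constant.
Our argument covers both halves by using only the curvature along the step.

\paragraph{Curvature along the update.}
\citet{pan2022} compared optimizers through their directional sharpness, and \citet{mishkin2024} bounded the progress of gradient descent using smoothness along each step.
The cubic upper bound under a Lipschitz Hessian is classical~\citep{nesterov2006}, and \citet{tupitsa2025} applied it along the gradient to choose step sizes.
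The block-wise estimate of the curvature is due to \citet{tomihari2026}.
Our proof rests on these same ideas. Its new element is the change of variables that makes a single calculation sufficient.

\paragraph{Stopping times.}
Bounding a hitting time through the expected decrease of the loss is a standard supermartingale technique; see, for example, \citet[Theorem~2.6]{li2023}.
We use an elementary form of it and include the proof.

\section{Preliminaries}
We keep the notation of \citet{tomihari2026}.

\subsection{Notation and setup}
The parameter $\bth\in\mathbb R^P$ consists of $B$ blocks of dimensions $P_1,\dots,P_B$.
We write $[\cdot]_b$ for the $b$-th block of a vector or the $b$-th diagonal block of a matrix.
For matrices, $\|\cdot\|_2$ is the operator norm.
The training loss is $L$, the mini-batch loss is $\widehat L$, and $\nabla^2L_D$ is the Hessian with its off-diagonal blocks set to zero.
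A positive number divided by zero is read as $+\infty$.

\subsection{Optimization algorithms}
The \emph{gradient-based} and \emph{sign-based} sequences start at $\bth_0$ and follow, respectively,
\[
\bth_{t+1}=\bth_t-\eta_t\nabla L(\bth_t)
\qquad\text{and}\qquad
\bth_{t+1}=\bth_t-\eta_t\sign(\nabla L(\bth_t)).
\]
Their stochastic versions use $\nabla\widehat L$ in place of $\nabla L$, with a fresh mini-batch drawn after $\eta_t$ is chosen.
Each learning rate below contains a factor $\zeta_t\in[\zeta_0,1]$, where $\zeta_0\in(0,1)$ is fixed.

\section{Main results}
We recall the assumptions (Section~\ref{sec:assumptions}) and the complexity measures (Section~\ref{sec:measures}), and then state the deterministic bound (Section~\ref{sec:det}) and its stochastic counterpart (Section~\ref{sec:stoch}).
Items 4.1--4.9 are numbered as in \citet{tomihari2026}.

\subsection{Setting and assumptions}\label{sec:assumptions}
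The following three assumptions hold throughout.

\begin{assumption}[Fine-tuning]\label{as:region}
Training stays in a region $\RFT$, on which $L$ attains a minimum $L_*$.
\end{assumption}

\begin{assumption}[Lipschitz continuity]\label{as:lip}
On $\RFT$, the loss is twice differentiable and
$\|\nabla^2L(\bth)-\nabla^2L(\bth')\|_2\le\rho_H\|\bth-\bth'\|_2$.
\end{assumption}

\begin{assumption}[Near block-diagonal Hessian]\label{as:block}
On $\RFT$, we have $\|\nabla^2L-\nabla^2L_D\|_2\le\delta_D$.
\end{assumption}

As in the original proof, which integrates the Hessian between consecutive iterates, Assumption~\ref{as:lip} is understood to hold along the segment of each step.
This is automatic when $\RFT$ is convex.

\subsection{Complexity measures}\label{sec:measures}
\begin{definition}[Weighted Hessian norms]\label{def:lambda}
With suprema over $\bth\in\RFT$, excluding stationary points in the first,
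\[
\Lambda_G\coloneqq\sup_{\bth}\sum_{b=1}^B\frac{\|[\nabla L(\bth)]_b\|_2^2}{\|\nabla L(\bth)\|_2^2}\,\|[\nabla^2L(\bth)]_b\|_2,
\qquad
\Lambda_P\coloneqq\sup_{\bth}\sum_{b=1}^B\frac{P_b}{P}\,\|[\nabla^2L(\bth)]_b\|_2 .
\]
\end{definition}

\begin{definition}[Iteration complexity]\label{def:T}
Let $\varepsilon>0$, and let $p=2$ for the gradient-based sequence and $p=1$ for the sign-based sequence.
In the deterministic setting, $\T$ is the least $t\ge0$ with $\|\nabla L(\bth_t)\|_p\le P^{1/p}\varepsilon$.
In the stochastic setting, it is the least $t\ge0$ with $\mathbb P(A_t)\le1/2$, where
\[
A_t\coloneqq\{\|\nabla L(\bth_k)\|_p\ge P^{1/p}\varepsilon\text{ for all }k\le t\}.
\]
If there is no such $t$, then $\T=\infty$.
\end{definition}

\subsection{Complexity bound}\label{sec:det}
\begin{theorem}[Deterministic setting; \citealp{tomihari2026}]\label{thm:det}
Let $\delta_D<\min(\Lambda_G,\Lambda_P)/3$, and set
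\begin{align*}
\Lambda&=\Lambda_G,&
\eta_t&=\zeta_t\min\Biggl(\frac1{\Lambda_G},\frac1{\sqrt{\rho_H\|\nabla L(\bth_t)\|_2}}\Biggr)
&&\text{for the gradient-based sequence},\\
\Lambda&=\Lambda_P,&
\eta_t&=\zeta_t\min\Biggl(\frac{\|\nabla L(\bth_t)\|_1}{\Lambda_PP},\sqrt{\frac{\|\nabla L(\bth_t)\|_1}{\rho_HP^{3/2}}}\Biggr)
&&\text{for the sign-based sequence}.
\end{align*}
In either case, if $\varepsilon<\Lambda^2/(\rho_H\sqrt P)$, then
\[
\T\le\frac{6(L(\bth_0)-L_*)}{P\varepsilon^2\zeta_0}\,\Lambda .
\]
\end{theorem}
Appendix~\ref{app:intuition} explains the idea, and Appendix~\ref{app:det} contains the complete proof.

\subsection{Stochastic setting}\label{sec:stoch}
Mini-batch training requires assumptions on the noise $\bm\xi\coloneqq\nabla\widehat L(\bth)-\nabla L(\bth)$.

\begin{assumption}[Noise]\label{as:noise}
There are $\sigma_2,\sigma_3,\tau_2,\tau_3\ge0$ such that, on $\RFT$ and for every coordinate $i$,
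\[
\E\bm\xi=\bm0,\qquad
\E\xi_i^2\le\sigma_2|\nabla L(\bth)_i|^2+\tau_2,\qquad
\E\|\bm\xi\|_2^3\le\sigma_3\|\nabla L(\bth)\|_2^3+\tau_3 .
\]
\end{assumption}

\begin{assumption}[Sign reliability]\label{as:sign}
There is $q\in[0,1/2)$ such that, on $\RFT$,
\[
\sum_{i=1}^P|\nabla L(\bth)_i|\;\mathbb P\bigl(\sign\nabla\widehat L(\bth)_i\ne\sign\nabla L(\bth)_i\bigr)\le q\|\nabla L(\bth)\|_1 .
\]
\end{assumption}

\begin{theorem}[Stochastic setting]\label{thm:stoch}
Let $\delta_D<\min(\Lambda_G,\Lambda_P)/3$.

For the gradient-based sequence, let Assumption~\ref{as:noise} hold, and set
\begin{gather*}
\eta_t=\zeta_t\min\Biggl(\frac1{(1+\sigma_2)\Lambda_G},\frac1{2\sqrt{(1+\sigma_3)\rho_H\|\nabla L(\bth_t)\|_2}}\Biggr),\\
\nu^2\coloneqq\frac{4\Lambda_P\tau_2}{(1+\sigma_2)\Lambda_G}+\frac{4\rho_H\tau_3}{(1+\sigma_2)^2\Lambda_G^2P},
\qquad
\bar\varepsilon\coloneqq\frac{(1+\sigma_2)^2\Lambda_G^2}{4(1+\sigma_3)\rho_H\sqrt P}.
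\end{gather*}
If $\nu<\varepsilon<\bar\varepsilon$, then
\begin{equation}\label{eq:sgd}
\T\le\frac{12(1+\sigma_2)\Lambda_G(L(\bth_0)-L_*)}{\zeta_0P(\varepsilon^2-\nu^2)}.
\end{equation}

For the sign-based sequence, let Assumption~\ref{as:sign} hold, and set
\[
\kappa\coloneqq\frac{3(1-2q)}5,\qquad
\eta_t=\zeta_t\min\Biggl(\frac{\kappa\|\nabla L(\bth_t)\|_1}{\Lambda_PP},\sqrt{\frac{\kappa\|\nabla L(\bth_t)\|_1}{\rho_HP^{3/2}}}\Biggr).
\]
If $\varepsilon<\Lambda_P^2/(\kappa\rho_H\sqrt P)$, then
\begin{equation}\label{eq:signsgd}
\T\le\frac{20(L(\bth_0)-L_*)}{3(1-2q)^2P\varepsilon^2\zeta_0}\,\Lambda_P .
\end{equation}
\end{theorem}
See Appendix~\ref{app:stoch} for the proof.

\paragraph{Relation to the published statement.}
The sign-based bound is exactly that of \citet[Theorem~4.9]{tomihari2026}.
The gradient-based bound differs in two places.
First, their statement asks for $\varepsilon^2<\bar\varepsilon$. This appears to be a misprint, since their proof uses $\varepsilon<\bar\varepsilon$.
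Second, in place of $\nu^2$ they have the noise floor
\[
\en^2=\frac{8\tau_2}{\zeta_0(1+\sigma_2)}+\frac{8\rho_H\tau_3}{\zeta_0(1+\sigma_2)^2\Lambda_G^2P}.
\]
Its derivation bounds $\sum_bP_b\|[\nabla^2L]_b\|_2$ by $P\Lambda_G$, whereas Definition~\ref{def:lambda} gives $P\Lambda_P$.
If $\tau_2=0$ or $\Lambda_P\le2\Lambda_G/\zeta_0$, then $\nu\le\en$, and Eq.~\eqref{eq:sgd} implies their bound for $\en<\varepsilon<\bar\varepsilon$.
This covers the regime $\Lambda_G\ge\Lambda_P$ that motivates their study.
In general, neither change can be undone.

\begin{proposition}[Both corrections are needed]\label{prop:counter}
Under Assumptions~\ref{as:region}--\ref{as:block} and~\ref{as:noise}, with $\delta_D=0$ and the learning rate of Theorem~\ref{thm:stoch}, Eq.~\eqref{eq:sgd} with $\en$ in place of $\nu$ can fail in each of the following situations:
\begin{itemize}
\item[(a)] there is no noise and $\varepsilon^2<\bar\varepsilon$;
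\item[(b)] $\en<\varepsilon$ and $\max(\varepsilon,\varepsilon^2)<\bar\varepsilon$.
\end{itemize}
\end{proposition}
The examples are in Appendix~\ref{app:counter}. The proofs of the two theorems do not depend on them.

\section{Conclusion}
Measured by step length and slope, gradient descent and sign descent obey the same inequalities, and one calculation proves both deterministic bounds of \citet{tomihari2026}.
Taking expectations in that calculation gives the stochastic bounds.
It also shows that additive noise in SGD is weighted by $\Lambda_P$, the quantity that governs sign descent.

\begin{thebibliography}{99}
\bibitem[Balles et~al.(2020)]{balles2020}
L.~Balles, F.~Pedregosa, and N.~Le~Roux.
The geometry of sign gradient descent. arXiv:2002.08056, 2020.

\bibitem[Bernstein et~al.(2018)]{bernstein2018}
J.~Bernstein, Y.-X.~Wang, K.~Azizzadenesheli, and A.~Anandkumar.
signSGD: Compressed optimisation for non-convex problems.
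In \emph{International Conference on Machine Learning}, 2018.

\bibitem[Kingma and Ba(2015)]{kingma2015}
D.~P.~Kingma and J.~Ba.
Adam: A method for stochastic optimization.
In \emph{International Conference on Learning Representations}, 2015.

\bibitem[Kunstner et~al.(2023)]{kunstner2023}
F.~Kunstner, J.~Chen, J.~W.~Lavington, and M.~Schmidt.
Noise is not the main factor behind the gap between SGD and Adam on Transformers, but sign descent might be.
In \emph{International Conference on Learning Representations}, 2023.

\bibitem[Li and Wright(2023)]{li2023}
S.~Li and S.~J.~Wright.
A randomized algorithm for nonconvex minimization with inexact evaluations and complexity guarantees.
arXiv:2310.18841, 2023.

\bibitem[Mishkin et~al.(2024)]{mishkin2024}
A.~Mishkin, A.~Khaled, Y.~Wang, A.~Defazio, and R.~M.~Gower.
Directional smoothness and gradient methods: Convergence and adaptivity.
In \emph{Advances in Neural Information Processing Systems}, 2024.

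\bibitem[Nesterov and Polyak(2006)]{nesterov2006}
Y.~Nesterov and B.~T.~Polyak.
Cubic regularization of Newton method and its global performance.
\emph{Mathematical Programming}, 108:177--205, 2006.

\bibitem[Pan and Li(2022)]{pan2022}
Y.~Pan and Y.~Li.
Toward understanding why Adam converges faster than SGD for Transformers.
In \emph{OPT 2022: Optimization for Machine Learning (NeurIPS Workshop)}, 2022.

\bibitem[Tomihari and Sato(2026)]{tomihari2026}
A.~Tomihari and I.~Sato.
Gradient heterogeneity complements Hessian heterogeneity in Transformer optimization.
\emph{Transactions on Machine Learning Research}, 2026. arXiv:2502.00213.

\bibitem[Tupitsa(2025)]{tupitsa2025}
N.~Tupitsa.
CaCuTe: Casual cubic-model technique for faster optimization. arXiv:2509.18508, 2025.

\bibitem[Zhang et~al.(2024)]{zhang2024}
Y.~Zhang, C.~Chen, T.~Ding, Z.~Li, R.~Sun, and Z.-Q.~Luo.
Why Transformers need Adam: A Hessian perspective.
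In \emph{Advances in Neural Information Processing Systems}, 2024.
\end{thebibliography}

\appendix

\section{Proof}
At step $t$, we abbreviate $\bg=\nabla L(\bth_t)$, $\widehat{\bg}=\nabla\widehat L(\bth_t)$, and $h_b=\|[\nabla^2L(\bth_t)]_b\|_2$.

\subsection{Proof intuition}\label{app:intuition}
A step of length $r$ down a slope $s$ gains $rs$ to first order.
Under either learning rate, the curvature at the starting point takes back at most $2/3$ of this gain, and the change in curvature along the step takes back at most $1/6$.
The remaining $1/6$ is the source of the constant in the theorem.

\subsection{Proof of Theorem~\ref{thm:det}}\label{app:det}
\begin{proof}
Fix $t<\T$.
Let $\bu=\bg/\|\bg\|_2$ for the gradient-based sequence and $\bu=\sign(\bg)/\sqrt P$ for the sign-based sequence.
Then $\|\bu\|_2\le1$, and $\sum_bh_b\|[\bu]_b\|_2^2\le\Lambda$ by Definition~\ref{def:lambda}.
The slope $s=\bg^\top\bu$ equals $\|\bg\|_2$ or $\|\bg\|_1/\sqrt P$, respectively.
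With $\rho=\rho_H$ and $e=\sqrt P\varepsilon$, the hypotheses in both cases read
\begin{equation}\label{eq:form}
\bth_{t+1}=\bth_t-r\bu,\qquad
r=\zeta_t\min\bigl(s/\Lambda,\sqrt{s/\rho}\,\bigr),\qquad
s\ge e,\qquad \rho e<\Lambda^2 .
\end{equation}
In particular,
\begin{equation}\label{eq:step}
\Lambda r\le s,\qquad \rho r^2\le s,\qquad
r\ge\zeta_0\min\bigl(e/\Lambda,\sqrt{e/\rho}\,\bigr)=\zeta_0e/\Lambda .
\end{equation}
Let $\phi(x)=L(\bth_t-x\bu)$ for $0\le x\le r$.
By Assumptions~\ref{as:lip} and~\ref{as:block}, the Hessian at $\bth_t-x\bu$ is within $\delta_D+\rho_Hx\|\bu\|_2$ of $\nabla^2L_D(\bth_t)$, so
\begin{equation}\label{eq:curv}
\phi''(x)\le\sum_b(h_b+\delta_D)\|[\bu]_b\|_2^2+\rho_H\|\bu\|_2^3\,x .
\end{equation}
The right-hand side is at most $\frac43\Lambda+\rho x$.
Integrating twice from $\phi'(0)=-s$ and using Eq.~\eqref{eq:step},
\begin{equation}\label{eq:decrease}
L(\bth_t)-L(\bth_{t+1})\ \ge\ r\Bigl(s-\frac23\Lambda r-\frac16\rho r^2\Bigr)\ \ge\ \frac{rs}6\ \ge\ \frac{\zeta_0P\varepsilon^2}{6\Lambda}.
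\end{equation}
This holds for every $t<\T$, and the total decrease cannot exceed $L(\bth_0)-L_*$. The bound follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stoch}}\label{app:stoch}
\begin{proof}
Write $\E_t$ for the expectation given the past and $\eta_t$.
It suffices to find $c>0$ such that
$D_t\coloneqq L(\bth_t)-\E_tL(\bth_{t+1})\ge c$ on $A_t$ for every $t$.
Indeed, since $A_{t+1}\subseteq A_t$, the nonnegative numbers $V_t=\E[\bm1_{A_t}(L(\bth_t)-L_*)]$ then satisfy $V_{t+1}\le V_t-c\,\mathbb P(A_t)$.
As $\mathbb P(A_t)>1/2$ for $t<\T$, we get
\begin{equation}\label{eq:count}
\T\le2(L(\bth_0)-L_*)/c .
\end{equation}

On $A_t$, Eq.~\eqref{eq:form}, and hence Eq.~\eqref{eq:step}, holds with the following substitutions.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Sequence & $\bu$ & $s$ & $e$ & $\Lambda$ & $\rho$\\
\midrule
Gradient-based & $\widehat{\bg}/\|\bg\|_2$ & $\|\bg\|_2$ & $\sqrt P\varepsilon$ & $(1+\sigma_2)\Lambda_G$ & $4(1+\sigma_3)\rho_H$\\
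Sign-based & $\sign(\widehat{\bg})/\sqrt P$ & $\kappa\|\bg\|_1/\sqrt P$ & $\kappa\sqrt P\varepsilon$ & $\Lambda_P$ & $\rho_H$\\
\bottomrule
\end{tabular}
\end{center}
The number $r$ does not depend on the new mini-batch, and Eq.~\eqref{eq:curv} holds for any direction $\bu$.
We integrate it twice from $\phi'(0)=-\bg^\top\bu$ and apply $\E_t$.

\emph{Gradient-based sequence.}
Assumption~\ref{as:noise} and the convexity of $\|\cdot\|_2^3$ give
\[
\E_t\,\bg^\top\bu=s,\qquad
\E_t\|[\bu]_b\|_2^2\le\frac{(1+\sigma_2)\|[\bg]_b\|_2^2+P_b\tau_2}{s^2},\qquad
\E_t\|\bu\|_2^3\le4(1+\sigma_3)+\frac{4\tau_3}{s^3}.
\]
The right-hand side of Eq.~\eqref{eq:curv} therefore has mean at most
$\frac43(\Lambda+\Lambda_PP\tau_2/s^2)+(\rho+4\rho_H\tau_3/s^3)x$.
Using Eq.~\eqref{eq:step} as in Eq.~\eqref{eq:decrease}, and $r/s\le1/\Lambda$ in the two extra terms,
\[
D_t\ge\frac{rs}6-\frac{2\Lambda_PP\tau_2r^2}{3s^2}-\frac{2\rho_H\tau_3r^3}{3s^3}
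\ge\frac{rs}6\Bigl(1-\frac{P\nu^2}{s^2}\Bigr)
\ge\frac{\zeta_0P(\varepsilon^2-\nu^2)}{6\Lambda}.
\]
With this value of $c$, Eq.~\eqref{eq:count} is Eq.~\eqref{eq:sgd}.

\emph{Sign-based sequence.}
A wrong sign in coordinate $i$ lowers $\bg^\top\sign(\widehat{\bg})$ by at most $2|g_i|$.
Hence Assumption~\ref{as:sign} gives $\E_t\,\bg^\top\bu\ge(1-2q)\|\bg\|_1/\sqrt P=\frac53s$.
The right-hand side of Eq.~\eqref{eq:curv} is still at most $\frac43\Lambda+\rho x$, so
\[
D_t\ge r\Bigl(\frac53s-\frac23\Lambda r-\frac16\rho r^2\Bigr)\ge\frac56rs\ge\frac{3(1-2q)^2\zeta_0P\varepsilon^2}{10\Lambda_P}.
\]
With this value of $c$, Eq.~\eqref{eq:count} is Eq.~\eqref{eq:signsgd}.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
Both examples use $\zeta_t=\zeta_0=1/2$.

\begin{proof}[Proof of (a)]
Let $P=1$, $L(\theta)=\lambda\theta^2/2$ on $\RFT=[0,1]$, $\theta_0=1$, and $\varepsilon=\lambda/2$, with all noise constants zero.
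Then $\Lambda_G=\Lambda_P=\lambda$, and Assumption~\ref{as:lip} holds with $\rho_H=1/2$.
Thus $\varepsilon^2<\lambda^2/2=\bar\varepsilon$, and the claimed bound is $48$.
Each step has length at most $\sqrt\lambda$, and the iterate must fall below $1/2$.
Hence $\T\ge1/(2\sqrt\lambda)$, which exceeds $48$ for small $\lambda$.
\end{proof}

\begin{proof}[Proof of (b)]
We let the noise push a block with large curvature and small gradient uphill as fast as the other block descends.

\emph{The loss.}
Fix $\beta=10^{-2}$ and $n=16/\beta^4$. Let $m$ be a large integer and $\eta=1/(2nm)$.
The blocks are $x\in\mathbb R$ and $\bm y\in\mathbb C^n\cong\mathbb R^{2n}$, so $P=2n+1$.
Write $\bm y=\beta n^{-1/2}\bm F\bm z$, where $\bm F$ is the unitary Fourier matrix, whose entries have modulus $n^{-1/2}$. Set
\[
L=\frac{x^2}2+\frac1n\sum_{j=1}^n\psi(z_j),\qquad
\psi(z)=|z|^2-\frac{|z|^4}2,\qquad \bth_0=(1,\bm0).
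\]
Then $\delta_D=0$ and $\nabla\psi(z)=2(1-|z|^2)z$.
On the unit disc, $\psi(z)\ge|z|^2/2$, $|\nabla\psi|\le1$, and $\|\nabla^2\psi\|_2\le4$.
Let $\rho_H$ be a Lipschitz constant of $\nabla^2L$ on $\{0\le x\le1,\ \max_j|z_j|\le1\}$. It does not depend on $m$.

\emph{The trajectories.}
We run SGD with the constant learning rate $\eta$, and move $z_1,\dots,z_n$ in turn from $0$ to the unit circle, in $m$ steps each.
At time $t=(j-1)m+k<nm$, where $0\le k<m$, suppose that $|z_i|=1$ for $i<j$, $|z_j|^2=k/m$, and $z_i=0$ for $i>j$.
An exact gradient step fixes every $z_i$ with $i\ne j$ and multiplies $z_j$ by
$a=1-2\eta\beta^{-2}(1-k/m)\in[1-\frac1{2m},1]$.
Choose $w\in\mathbb C\cong\mathbb R^2$ orthogonal to $z_j$ with $|w|^2=(k+1-a^2k)/m\le2/m$.
Let the noise be $\pm\bm v$ with equal probabilities, where $\bm v=(0,\ \beta n^{-1/2}\eta^{-1}w\bm F_{:,j})$.
Then $z_j$ moves to $az_j\mp w$, whose squared modulus is $(k+1)/m$, as required.
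From time $nm$ onward the noise is zero, so $\bm y$ stays fixed.
Throughout, $x_t=(1-\eta)^t$, and $x_t\ge1/2$ for $t\le nm$.
Let $\RFT$ be the closure of the union of the segments of all possible steps.

\emph{The noise.}
Every real coordinate of $\bm v$ has square at most $2\beta^2/(\eta^2n^2m)=4\beta^2/(\eta n)$.
To realize this noise by mini-batches, take $\widehat L=L\pm f$ with
\[
f(\bth)=\sum_{\bm p}\chi(\bth-\bm p)\,\gamma\sin\bigl(\bm v_{\bm p}^\top(\bth-\bm p)/\gamma\bigr).
\]
Here $\bm p$ ranges over the finitely many possible iterates before time $nm$, and $\bm v_{\bm p}$ is the vector chosen at $\bm p$.
The smooth cutoff $\chi$ takes values in $[0,1]$ and has $\chi(\bm0)=1$.
Its support is so small that the translates are disjoint and contain no other iterate.
Then $\nabla f(\bm p)=\bm v_{\bm p}$, and $\nabla f$ vanishes at the later iterates.
For small $\gamma>0$, we have $|\partial_if|^2\le\tau_2\coloneqq5\beta^2/(\eta n)$ everywhere.
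Thus Assumption~\ref{as:noise} holds with $\tau_3=(P\tau_2)^{3/2}$, $\sigma_3=0$, and any $\sigma_2\ge0$. Note that $P\tau_2\le15\beta^2/\eta$.

\emph{The hypotheses.}
Along the first $nm$ steps, $x\ge1/2$ and at most one $\nabla\psi(z_j)$ is nonzero.
Hence $\|\nabla_{\bm y}L\|_2^2\le1/(\beta^2n)$ and $\|\nabla_{\bm y}^2L\|_2\le4/\beta^2$ there.
At $\bth_0$ and after time $nm$, we have $\nabla_{\bm y}L=\bm0$.
It follows that $1\le\Lambda_G\le1+16/(\beta^4n)=2$, and that $\|\nabla L\|_2\le2$ on $\RFT$.
Choose $\sigma_2$ so that $(1+\sigma_2)\Lambda_G=1/(2\eta)$, and let $\varepsilon=1/(2\sqrt P)$.
For large $m$, the learning rate of Theorem~\ref{thm:stoch} is then exactly $\eta$, we have $\varepsilon^2<\varepsilon<\bar\varepsilon$, and
\[
P\en^2\le64\eta P\tau_2+64\rho_H\eta^2\tau_3\le960\beta^2+O(\sqrt\eta)<\frac18<\frac14=P\varepsilon^2 .
\]

\emph{The bound fails.}
On the segment of step $t<nm$, we have $x^2/2\ge1/2-\eta(t+1)$.
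Moreover $|z_j|^2\ge a^2k/m\ge(k-1)/m$, so $\frac1n\sum_i\psi(z_i)\ge\frac1{2n}\sum_i|z_i|^2\ge\eta(t-1)$.
Thus $L\ge1/2-2\eta$ on these segments, and $L\ge1/2$ on the later ones.
Since $L(\bth_0)=1/2$, we get $L(\bth_0)-L_*\le2\eta$.
The claimed bound is therefore at most $12/(\frac12\cdot\frac18)=192$.
However, $\|\nabla L(\bth_t)\|_2\ge x_t\ge\sqrt P\varepsilon$ for all $t\le nm$ on every trajectory, so $\T>nm>192$.
\end{proof}

The region in (b) contains the segment of every step but is not convex.
We do not know whether the floor $\en$ becomes valid if convexity of $\RFT$ is added to the assumptions.

\end{document}
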